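# What minibatch Wasserstein learns: collapse to logarithmic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport losses are usually minimized on minibatches, and the minimizer is then known to differ from the data distribution. Little is known about what it is instead. We prove that it is a low dimensional object. Consider the squared Euclidean cost, a batch size $m$, and a sub-Gaussian target on $\mathbb R^d$ with bounded marginal densities and spectrum $i^{-a}$, $a>1$. For all $2\le m\le e^{d-1}$, the support of every minimizer has doubling dimension of exact order $\log m$, with constants independent of $d$. Although the target has a density, the learned distribution is therefore singular unless $m$ is exponential in $d$. The upper bound has a version for every spectrum and covers minibatch barycenters. We also show that generated samples differ mainly in their leading components, and that minimizers for Gaussian targets lie in a principal subspace. A last result applies to arbitrary datasets and approximate minimizers.

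## 1 Introduction

Generative modeling asks for a distribution $\beta$ close to a data distribution $\alpha$. The Wasserstein distance is an attractive way to measure closeness, but it is too expensive to evaluate on a large dataset. A standard remedy is to match a batch of $m$ data points with a batch of $m$ generated points and to minimize the expected cost [Genevay et al., 2018].

[Fatras et al., 2020] studied this expectation as a loss in its own right. They proved concentration bounds and the unbiasedness of its stochastic gradients, and they interpreted minibatching as an implicit regularization. They also observed its side effects: with small batches, gradient flows miss the target and color transfer loses diversity. Their results justify minimizing the loss by stochastic gradient descent. They leave open which distribution is obtained when the minimization succeeds.

In this paper we describe the geometry of that distribution. Our main result is that, for a broad class of targets with a power law spectrum,

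$$c\log m\ \le\ \text{doubling dimension of the support of the minimizer}\ \le\ C\log m .$$

The minimization is over all probability distributions, so the collapse is caused by the loss and no increase in model capacity removes it. The target need not be Gaussian, log-concave or symmetric.

This does not follow from the slow convergence of empirical measures. Estimates on the value of the loss show that a coarse model can beat the true one. They cannot distinguish a low dimensional model from a slightly thickened copy that has a density. Our bound holds around every point of the support and at every scale. It comes from a first order condition, a Gaussian comparison inequality, and an estimate on near ties in the random assignment problem.

Section 2 reviews earlier work on the bias of transport losses. Section 3 gives the definitions, two explicit examples and the theorems. Section 4 applies them to generative networks, finite datasets and barycenters. All proofs are in the supplementary material.

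## 2 Minibatch bias and regularization

**Minibatch Wasserstein.** For two fixed distributions, the gap between minibatch and exact transport is bounded in [Sommerfeld et al., 2019]. Rates for the averaged plan in the semi-discrete case are given in [Boïté et al., 2026] and sharpened in [Jeon, 2026]. A debiased loss is studied in [Fatras et al., 2021].

Less is known about minimizers. In parametric models they converge as $m\to\infty$ [Bernton et al., 2019]. At fixed $m$ they can be wrong, already for Bernoulli laws [Bellemare et al., 2017]. The closest work to ours is [Stanczuk et al., 2021]. For the $W_1$ cost, they show empirically that distributions supported on a few centroids have a lower minibatch loss than the data, and they predict blurry samples. To our knowledge, no upper bound on the dimension of the minimizers was available for a general batch size.

**Entropic regularization.** For a Gaussian target and a linear generator, minimizing the population entropic loss soft-thresholds the spectrum [Reshetova et al., 2021]. This is the reverse water-filling of rate-distortion theory [Cover and Thomas, 2006], where optimal reproductions are also known to be often singular [Rose, 1994]. These results use the Gibbs form of the entropic plan, which the minibatch plan does not have. We will see that a water level nevertheless governs the minibatch loss, at a rate proportional to $\log m$.

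**Interaction energies.** For $m=2$ the minibatch loss is a pair interaction energy with quadratic confinement. Lower bounds on the dimension of minimizers of pair energies are given in [Balagué et al., 2013]. Loss of dimension is known for certain anisotropic kernels, through explicit solutions [Mora et al., 2019, Frank et al., 2025]. For larger $m$ the loss is an $m$-body energy whose kernel has no closed form.

## 3 Minimizers of minibatch Wasserstein

### 3.1 Notations and Definitions

**Notations.** Throughout, $m\ge2$ and $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, and $g$ for a standard Gaussian vector independent of everything else. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $e_1,\dots,e_d$, which we use as coordinates. We set $\|u\|_\Sigma=|\Sigma^{1/2}u|$, and $P_j$ is the orthogonal projection on $V_j=\operatorname{span}(e_1,\dots,e_j)$.

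**Definition 1 (Minibatch loss).** A *data batch* is a random tuple $\mathbf X=(X_1,\dots,X_m)$ of points of $\mathbb R^d$ with finite second moments. For a distribution $\beta$, let $\mathbf Y\sim\beta^{\otimes m}$ be independent of $\mathbf X$ and set

$$U(\beta)=\mathbb E\,h(\mathbf X,\mathbf Y),\qquad h(\mathbf x,\mathbf y)=\min_{\sigma\in\mathfrak S_m}\frac1m\sum_{l=1}^m|x_{\sigma(l)}-y_l|^2 .$$

A *minimizer* is a minimizer of $U$ over all probability distributions on $\mathbb R^d$.

When $\mathbf X\sim\alpha^{\otimes m}$, this is the continuous loss of [Fatras et al., 2020]. When $\mathbf X$ is drawn without replacement from a dataset, it is their semi-discrete loss. When $\mathbf X$ has law $\sum_p\pi_p(\alpha^{(p)})^{\otimes m}$, the minimizers are the minibatch barycenters of the $\alpha^{(p)}$ with weights $\pi_p$.

**Definition 2 (Dimension and width).** The *doubling dimension* $\operatorname{ddim}S$ of a set $S$ is the least $D$ with the following property: for all $y\in S$ and $r>0$, the set $S\cap B(y,r)$ is covered by at most $2^D$ balls of radius $r/2$ centered in $S$. The *Gaussian width* of a bounded set $E$ is $w(E)=\mathbb E\sup_{z\in E}\langle g,z\rangle$.

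The Hausdorff dimension satisfies $\dim_HS\le\operatorname{ddim}S$.

**Definition 3 (Regular targets).** Let $K\ge1$. A distribution $\alpha$ is *$(\Sigma,K)$-regular* if it is the law of $\mu+\Sigma^{1/2}\xi$, where $\mu\in\mathbb R^d$ and:

- **(H1)** $\mathbb E e^{\langle v,\xi\rangle}\le e^{K^2|v|^2/2}$ for all $v$;
- **(H2)** the orthogonal projection of $\xi$ on any nonzero subspace $F$ has a density bounded by $K^{\dim F}$.

A data batch is *$(\Sigma,K)$-regular* if its law is a finite mixture of laws $\alpha^{\otimes m}$, with each $\alpha$ $(\Sigma,K)$-regular.

Gaussians are regular with $K=1$. Both conditions hold with $K$ independent of $d$ if $\xi$ has independent, centered, uniformly sub-Gaussian coordinates with uniformly bounded densities [Rudelson and Vershynin, 2015]. They also hold if $\xi$ is any centered sub-Gaussian vector plus independent isotropic Gaussian noise, which allows multimodal targets with dependent coordinates.

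**Definition 4 (Water level).** The *water level* $\theta>0$ and the *effective dimension* $\mathcal D$ at batch size $m$ are defined by

$$\frac12\sum_{i=2}^d\log_+\frac{\lambda_i}{\theta}=8\log m,\qquad \mathcal D=\log m+\sum_{i=1}^d\min\Big(1,\frac{\lambda_i}\theta\Big).\tag{1}$$

Suppose $\lambda_i=i^{-a}$ with $a>0$, and let $j=\lceil\log m\rceil+1$. If $j\le d$, then (1) gives $(j-1)\log(\lambda_j/\theta)\le16\log m$, so

$$\theta\ge e^{-16}j^{-a}.\tag{2}$$

For $a>1$ it follows that $\mathcal D\le C_a\log m$. This also holds when $j>d$, because $\mathcal D\le\log m+d$.

### 3.2 Illustration on simple examples

Take $m=2$ and $\alpha=\mathcal N(0,\Sigma)$. Comparing the two possible matchings gives

$$U(\beta)=\operatorname{tr}\Sigma+\int|y|^2d\beta(y)-\frac1{\sqrt\pi}\iint\|y-y'\|_\Sigma\,d\beta(y)d\beta(y').$$

This is strictly convex in $\beta$, by positivity of the energy distance [Székely and Rizzo, 2013]. So $\beta$ is the unique minimizer as soon as the first variation $\psi(y)=|y|^2-\frac2{\sqrt\pi}\int\|y-y'\|_\Sigma\,d\beta(y')$ is minimal on its support.

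**Two leading directions.** Suppose $\lambda_1=\lambda_2=1$ and $\lambda_3\le1/2$. Let $\beta$ have density proportional to $(R^2-|y|^2)^{-1/2}$ on the disc of radius $R=\sqrt\pi/4$ in $V_2$. This is the classical equilibrium charge of a disc. Its potential $u(y)=\int|y-y'|^{-1}d\beta(y')$ equals $\pi/(2R)=2\sqrt\pi$ on the disc and is smaller elsewhere.

On $V_2$ the function $\psi$ is radial, with Laplacian $4-2u/\sqrt\pi$. It is therefore constant on the disc and larger outside. For $y\in V_2$ and $v\perp V_2$, the inequality $\sqrt{s^2+t}\le s+t/(2s)$ gives

$$\psi(y+v)-\psi(y)\ge|v|^2-2\|v\|_\Sigma^2\ge0 .$$

The minimizer is thus a flat disc for every $d$, even when $V_2$ carries a vanishing fraction of the variance.

**Flat spectrum.** If $\Sigma=\mathrm{Id}$, the minimizer is rotation invariant by uniqueness, and it is not $\delta_0$. Its support contains a sphere of dimension $d-1$. Some decay of the spectrum is therefore necessary for a bound independent of $d$.

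### 3.3 Basic properties

Minimizing the cost of a matching $\sigma$ amounts to maximizing its *gain* $\sum_l\langle x_{\sigma(l)},y_l\rangle$. Our analysis rests on the gain lost when one generated point changes partner.

**Definition 5 (Margins).** Fix $\beta$ and $y\in\mathbb R^d$, and match $\mathbf X$ with $(y,Y_2,\dots,Y_m)$. Let $G_{i,l}$ be the best gain among matchings that pair $X_i$ with the $l$-th point. Let $I$ be the smallest index maximizing $G_{i,1}$. We set

$$\Gamma_i=G_{I,1}-G_{i,1},\qquad\Gamma=\min_{i\ne I}\Gamma_i,\qquad\Delta_y(v)=\max_i\big(\langle v,X_i-X_I\rangle-\Gamma_i\big)\ge0 .$$

We call $\Gamma$ the *margin* of $y$. The quantity $\Delta_y(v)$ is the benefit of solving the assignment again after moving $y$ to $y+v$.

**Proposition 1 (Existence and first order condition).** *Minimizers exist. Let $\beta$ be one, with support $S$, and let $y\in S$. Then $\mathbb EX_I=y$, and for all $v\in\mathbb R^d$,*

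$$\sup_{z\in S-y}\Big(\langle v,z\rangle-\frac{|z|^2}2\Big)\ \le\ \mathbb E\Delta_y(v)\ \le\ \frac{|v|^2}2.\tag{3}$$

The left side of (3) sees the whole support, while $\Delta_y$ sees only the $m$ points of one batch. This is how the support inherits the dimension of a single batch.

### 3.4 Dimension of the minimizers

**Theorem 1 (Dimension collapse).** *Let the data batch be $(\Sigma,K)$-regular, and let $\beta$ be a minimizer with support $S$. There is a constant $C$ depending only on $K$ such that:*

1. *$\operatorname{ddim}S\le C\mathcal D$.*
2. *For all $y,y'\in S$,*
$$\sum_{i=1}^d\frac{(y_i-y'_i)^2}{\lambda_i}\le\frac{C\log m}\theta\,|y-y'|^2.\tag{4}$$
*In particular, if $\lambda_{j+1}\le\theta/(2C\log m)$, then $S$ lies in the graph of a 1-Lipschitz map from $V_j$ to $V_j^\perp$.*
3. *$\beta$ has no atoms and $\dim_HS\ge1$.*

The first bound has the right order for power law spectra.

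**Theorem 2 (Logarithmic dimension).** *Let $\mathbf X\sim\alpha^{\otimes m}$, where $\alpha$ is $(\Sigma,K)$-regular with $\lambda_i=i^{-a}$ and $a>1$. There are $c,C>0$ depending only on $a$ and $K$ such that, for all $2\le m\le e^{d-1}$, the support $S$ of every minimizer satisfies*

$$c\log m\le\operatorname{ddim}S\le C\log m .$$

*In particular, every minimizer is singular with respect to Lebesgue measure when $m<e^{d/C}$.*

The idea of the upper bound is the following. With high probability, the leading coordinates control all pairwise distances within a batch. The Sudakov–Fernique inequality then lets us replace a Gaussian vector $v$ in (3) by one that lives in the leading coordinates. This bounds the Gaussian width of $S\cap B(y,r)$.

The difficulty lies in the rare batches for which the comparison fails. As $r\to0$, only batches with a margin of order $r$ matter, and the rare ones could dominate among those. We rule this out with an absorption argument, which also gives the following estimate.

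**Proposition 2 (Near ties).** *In the setting of Theorem 1, $\mathbb P(\Gamma\le t)\le Ct/\theta$ for all $y\in S$ and $t>0$.*

### 3.5 Gaussian targets

For Gaussian targets the graph in Theorem 1 is flat.

**Theorem 3 (Principal subspace).** *Let $\mathbf X\sim\mathcal N(\mu,\Sigma)^{\otimes m}$, and let $S$ be the support of a minimizer. For a universal constant $c>0$,*

$$S\subset\mu+\operatorname{span}\{e_j:\lambda_j\ge c\,\theta\}.$$

*Conversely, the affine hull of $S$ has dimension greater than $j/2$ for every $j\le d$ such that $\sum_{i\le j}\log(e\lambda_i/\lambda_j)\le c\log m$.*

The affine hull thus has dimension of order $\min(d,\log m)$ when $\lambda_i=i^{-a}$, for any $a>0$. It has dimension of order $\min(d,\sqrt{\log m})$ when $\lambda_i=e^{-i}$.

### 3.6 Arbitrary data and approximate minimizers

Above an explicit scale, the collapse needs no assumption on the data and survives inexact optimization.

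**Theorem 4 (Stable collapse).** *Let $\mathbf X$ be any data batch and $A$ any positive semidefinite matrix. Set*

$$\eta=\sqrt{\log m}\;\mathbb E\max_{i,j}\Big(|X_i-X_j|^2-|A^{1/2}(X_i-X_j)|^2\Big)_+^{1/2}.$$

1. *If $S$ is the support of a minimizer, then $w(S\cap B(y,r))\le r\sqrt{\operatorname{tr}A}+\eta$ for all $y\in S$ and $r>0$.*
2. *If $U(\beta)\le\inf U+\epsilon^2$ with $\epsilon>0$, there is a set $\mathcal M$ such that*
$$\operatorname{ddim}\mathcal M\le C(1+\operatorname{tr}A),\qquad\int\operatorname{dist}(y,\mathcal M)\,d\beta(y)\le3\epsilon+\eta,$$
*where $C$ is universal.*

For a given $A$, the number $\eta$ can be estimated by sampling batches, before any training.

## 4 Applications

In this section the targets are $(\Sigma,K)$-regular with $\lambda_i=i^{-a}$ and $a>1$. Constants depend only on $a$ and $K$.

### 4.1 Generative networks

Suppose that a $C^1$ generator with Gaussian input realizes a minimizer. Its image lies in $S$, so its Jacobian has rank at most $C\log m$ everywhere, whatever the size of the latent space.

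For $m\le e^{d-1}$, inequalities (2) and (4) give, for any two generated samples,

$$\sum_ii^a(y_i-y_i')^2\le C(\log m)^{1+a}|y-y'|^2 .$$

For two independent data points, the left side has mean of order $d$, while their squared distance has mean of order one. If the $e_i$ are read as frequencies, generated samples differ almost only at low frequencies. This is a rigorous form, for the quadratic cost, of the blur predicted in [Stanczuk et al., 2021]. By the last part of Theorem 1, however, the minimizer is never a finite set of centroids.

### 4.2 Finite datasets

**Corollary 1 (Semi-discrete loss).** *Let $U$ be the semi-discrete loss of $n\ge m$ independent samples from $\alpha$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every $\beta$ with $U(\beta)\le\inf U+\epsilon^2$ is at mean distance at most $4\epsilon$ from a set of doubling dimension at most $C\log(m/\epsilon)$.*

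The bound depends on neither $n$ nor $d$. By Lemma 6 below, approximating $\alpha$ itself to this accuracy requires a dimension of order at least $\min(d,\epsilon^{-2/(a-1)})$, once this quantity is large.

On batches, the entropic loss and the Sinkhorn divergence with parameter $\varepsilon$ differ from $h$ by at most $\varepsilon\log m$. The second part of Theorem 4 therefore applies to their minibatch minimizers with $\epsilon^2=2\varepsilon\log m$.

### 4.3 Barycenters

[Fatras et al., 2020] proposed the geometry of minibatch barycenters as a direction for future work. The exact Wasserstein barycenter of distributions with bounded densities has a density [Agueh and Carlier, 2011]. By Theorem 1, every minibatch barycenter of regular targets has Hausdorff dimension at most $C\log m$, whatever their number, weights and means.

## 5 Conclusion

We showed that the batch size limits the dimension of the distribution learned with a minibatch Wasserstein loss. For summable power law spectra, the doubling dimension is of exact order $\log m$. Theorem 1 and the inclusion in Theorem 3 use only the first order condition, so they also hold for local minimizers in the $W_2$ topology.

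Our constants are large and we did not optimize them. The lower bound concerns the doubling dimension, and the Hausdorff dimension is only located between $1$ and $C\log m$. We treat the quadratic cost only, and we make no claim on the convergence of training algorithms.

---

# Supplementary material

**Outline.**

- Section A proves the results valid for every data batch: Proposition 1 and Theorem 4.
- Section B estimates near ties. It proves Proposition 2, Theorem 1 and the inclusion in Theorem 3.
- Section C proves the lower bounds in Theorems 2 and 3, and Corollary 1.

## A Arbitrary data

### A.1 First order condition

**Proof of Proposition 1.** Since $h$ is continuous and nonnegative, $U$ is weakly lower semicontinuous. Moreover $U(\beta)\ge\frac12\int|y|^2d\beta-\frac1m\sum_i\mathbb E|X_i|^2$. Minimizing sequences are therefore tight, and minimizers exist and have finite second moments.

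Let $\Phi(\mathbf x,\mathbf y)$ be the optimal gain. For any $\beta$ with finite second moment,

$$U(\beta)=\text{const}+\int|y|^2d\beta-\frac2m\,\mathbb E\Phi(\mathbf X,\mathbf Y).$$

Define $\phi(y)=\mathbb E\Phi(\mathbf X,(y,Y_2,\dots,Y_m))$ and the continuous function $\psi(y)=|y|^2-2\phi(y)$. Let $\nu,\nu'$ be distributions with finite second moments such that $\beta+t(\nu'-\nu)\ge0$ for small $t>0$. Along this segment $U$ is a polynomial in $t$. By symmetry of $\Phi$,

$$\frac{d}{dt}U\big(\beta+t(\nu'-\nu)\big)\Big|_{t=0}=\int\psi\,d(\nu'-\nu).\tag{5}$$

Moving $y$ to $y+v$ adds $\langle v,X_i\rangle$ to $G_{i,1}$. With $T(y)=\mathbb EX_I$, this gives for all $y$ and $v$

$$\phi(y+v)-\phi(y)-\langle T(y),v\rangle=\mathbb E\Delta_y(v)\ge0.\tag{6}$$

Now let $\beta$ be a minimizer. Taking $\nu=\beta$ and $\nu'=\delta_x$ in (5) shows that $\psi(x)\ge\int\psi\,d\beta$ for all $x$. By continuity, $\psi$ attains its minimum at every $y\in S$. Equivalently,

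$$\phi(y+v)-\phi(y)\le\langle y,v\rangle+\tfrac12|v|^2,\qquad\text{with equality if }y+v\in S.$$

Comparing with (6) as $v\to0$ gives $T(y)=y$, and then the upper bound in (3). If $y+z\in S$, we apply (6) at $y+z$ and get

$$\phi(y+v)\ge\phi(y+z)+\langle y+z,v-z\rangle=\phi(y)+\langle y,v\rangle+\langle z,v\rangle-\tfrac12|z|^2 .$$

This is the lower bound in (3). ∎

### A.2 Gaussian comparison

We use two classical facts.

**Lemma 1 (Sudakov–Fernique).** *For $i\le m$, let $u_i,v_i\in\mathbb R^d$ and $\gamma_i\in\mathbb R$. Suppose that $|u_i-u_j|^2\le|v_i-v_j|^2+\zeta^2$ for all $i,j$, with $\zeta\ge0$. Then*

$$\mathbb E\max_i(\langle g,u_i\rangle-\gamma_i)\le\mathbb E\max_i(\langle g,v_i\rangle-\gamma_i)+\zeta\sqrt{\log m}.$$

The case $\zeta=0$ is the comparison of Gaussian vectors with equal means; see [Chatterjee, 2005]. For $\zeta>0$, add independent $\mathcal N(0,\zeta^2/2)$ variables to the second family. Their maximum has mean at most $\zeta\sqrt{\log m}$.

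Sudakov's minoration [Ledoux and Talagrand, 1991] states that $n$ points at mutual distances greater than $r/2$ have width at least $cr\sqrt{\log n}$, with $c$ universal. Applied to a maximal such family, it gives, with $C$ universal,

$$w(S\cap B(y,r))\le r\sqrt D\ \text{ for all }y\in S,\ r>0\quad\Longrightarrow\quad\operatorname{ddim}S\le CD.\tag{7}$$

**Proof of Theorem 4.** Write $\tau=\operatorname{tr}A$. Applying Lemma 1 conditionally on the batches gives, for all $y$ and $s>0$,

$$\mathbb E\Delta_y(sg)\le\mathbb E\Delta_y(sA^{1/2}g)+s\eta.\tag{8}$$

*Part 1.* Using (3) on both sides of (8), we obtain

$$s\,w(S\cap B(y,r))-\tfrac12r^2\le\tfrac12s^2\tau+s\eta .$$

Divide by $s$ and optimize over $s$.

*Part 2.* The function $U$ is nonnegative and lower semicontinuous on the complete space of distributions with finite first moment, equipped with $W_1$. Ekeland's principle [Ekeland, 1974] gives $\beta'$ such that

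$$U(\beta')\le U(\beta),\qquad W_1(\beta,\beta')\le\epsilon,\qquad U(\nu)\ge U(\beta')-\epsilon W_1(\nu,\beta')\ \text{ for all }\nu .$$

Let $S'$ be its support, and define $\phi,\psi,T,\Delta$ from $\beta'$. Fix $y\in S'$. In (5), take $\nu'=\delta_{y+v}$, and let $\nu$ be the normalized restriction of $\beta'$ to a ball shrinking to $y$. This yields $\psi(y+v)\ge\psi(y)-\epsilon|v|$. Together with (6), it implies

$$|T(y)-y|\le\epsilon/2,\qquad\mathbb E\Delta_y(v)\le\tfrac12|v|^2+\epsilon|v|.$$

Let $y'\in S'$ and $z=T(y')-T(y)$. By (6) at $y'$ and then at $y$,

$$\phi(y+v)\ge\phi(y)+\langle T(y),y'-y\rangle+\langle T(y'),y+v-y'\rangle .$$

Since $|y'-y|\le|z|+\epsilon$, this gives $\mathbb E\Delta_y(v)\ge\langle z,v\rangle-|z|(|z|+\epsilon)$. For $r\ge r_0:=\epsilon+\eta$, inequality (8) now yields

$$w\big(T(S')\cap B(T(y),r)\big)\le\inf_{s>0}\Big(\frac{2r^2}s+\frac{s\tau}2\Big)+\epsilon\sqrt\tau+\eta\le r(3\sqrt\tau+1).$$

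Let $\mathcal M$ be a maximal subset of $T(S')$ with mutual distances greater than $r_0$. Its balls of radius $r<r_0$ are singletons, so (7) gives $\operatorname{ddim}\mathcal M\le C(1+\tau)$. Every point of $S'$ is within $\epsilon/2+r_0$ of $\mathcal M$. Since $W_1(\beta,\beta')\le\epsilon$, the bound on the mean distance follows. ∎

## B Regular targets

In B.1 and B.2 the batch is $(\Sigma,K)$-regular, and $C$ denotes constants depending only on $K$. Adding a common vector to all the $X_i$ changes neither the margins nor $\Delta_y$. We may therefore center each component of the mixture, and (3) remains true.

Let $k=\#\{i:\lambda_i>\theta\}$. By (1), $k\ge2$ and $\prod_{i=2}^k(\theta/\lambda_i)^{1/2}=m^{-8}$. Set

$$\delta=\frac1{192K^3},\qquad p_0=\frac{m^{-8}}{32K^2},\qquad L=4K\sqrt m,\qquad M=8Km^2L .$$

The events that two data points are close in the leading coordinates are

$$N_{ij}=\big\{|P_k(X_i-X_j)|\le\delta\sqrt{k\theta}\big\},\qquad N=\bigcup_{i<j}N_{ij}.$$

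By (H1) and Chebyshev's inequality, for every $u\in\mathbb R^d$,

$$\mathbb P(\Omega_u)\ge\tfrac34,\qquad\text{where }\ \Omega_u=\big\{\max_i|\langle u,X_i\rangle|\le\tfrac12L\|u\|_\Sigma\big\}.\tag{9}$$

### B.1 Near ties

In Lemmas 2 and 3 the generated points $y,y_2,\dots,y_m$ are fixed and only $\mathbf X$ is random. Let $\rho\le\rho'$ be the two smallest of the numbers $\|y_l-y\|_\Sigma$, $l\ge2$, with $\rho'=\infty$ if $m=2$. For $t>0$ put

$$\chi=\min(1,t/\rho).$$

Both lemmas are linear in the law of $\mathbf X$. In their proofs we may thus assume that the $X_i=\Sigma^{1/2}\xi_i$ are iid.

The first lemma refines the isolation argument used for winner gaps in [Beier and Vöcking, 2006]. It keeps the factor $\chi$ when a near tie is intersected with a rare event.

**Lemma 2 (Rare events).** *We have $\mathbb P(N)\le1/4$, and for every Borel set $E$,*

$$\mathbb P(\Gamma\le t,\ N)\le Km^4p_0\,\chi,\qquad\mathbb P(\Gamma\le t,\ \exists j:X_j\in E)\le2Km^3\,\mathbb P(X_1\in E)\,\chi .$$

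*Proof.* Given $X_j$, the event $N_{ij}$ says that $P_k\xi_i$ lies in an ellipsoid with semi-axes $\delta\sqrt{k\theta/\lambda_l}$, $l\le k$. Let $u$ be a unit vector, and choose a subspace $F\subset V_k\cap u^\perp$ of dimension $k-1$.

The unit ball of $\mathbb R^{k-1}$ has volume at most $(2\pi e/(k-1))^{(k-1)/2}\le(6/\sqrt k)^{k-1}$. The projection of the ellipsoid on $F$ has volume at most this number times the product of the $k-1$ largest semi-axes, hence at most $(6\delta)^{k-1}m^{-8}$. Note that $(6K\delta)^{k-1}m^{-8}\le p_0$. Applying (H2) to $F$ and to $F\oplus\mathbb Ru$ gives, for all $b\in\mathbb R$ and $s>0$,

$$\mathbb P(N_{ij}\mid X_j)\le p_0,\qquad\mathbb P\big(N_{ij},\ |\langle u,\xi_i\rangle-b|\le s\ \big|\ X_j\big)\le2Ksp_0.\tag{10}$$

In particular $\mathbb P(N)\le m^2p_0\le1/4$. If $t\ge\rho$, the lemma follows from a union bound. Assume $t<\rho$.

Let $\mathcal E_i$ be the event that $|G_{i,1}-G_{i,l}|\le t$ for some $l\ge2$. The difference $G_{i,1}-G_{i,l}$ equals $\langle X_i,y-y_l\rangle$ plus a term that does not depend on $X_i$. Given the other data points, $\mathcal E_i$ therefore says that $\xi_i$ lies in one of $m-1$ slabs of half-width at most $\chi$. By (H2), it has conditional probability at most $2Km\chi$.

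If $\Gamma\le t$, two matchings within $t$ of the optimum give $y$ different partners. Then $\mathcal E_i$ holds for both partners, hence for at least two indices $i$. It follows that

$$\mathbb P(\Gamma\le t,\ \exists j:X_j\in E)\le\sum_j\sum_{i\ne j}\mathbb P(\mathcal E_i,\ X_j\in E)\le2Km^3\chi\,\mathbb P(X_1\in E).$$

Finally, $\mathbb P(\mathcal E_i\cap N_{jj'})\le2Km\chi p_0$ for all $i$ and $j<j'$. If $i\notin\{j,j'\}$, this follows from the first bound in (10). Otherwise it follows from the second, applied to each slab. Summing over at most $m^3/2$ triples concludes the proof. ∎

The second lemma shows that the factor $\chi$ is attained when the nearest neighbor of $y$ is isolated.

**Lemma 3 (Isolated neighbor).** *If $\rho>0$ and $\rho'\ge M\rho$, then $\mathbb P(\Gamma\le t)\ge\chi/(4L)$.*

*Proof.* Say $u=y_2-y$ satisfies $\|u\|_\Sigma=\rho$, and let $b=L\rho$. Consider the *doubled problem* in which $y_2$ is replaced by $y$. Let $F_{ij}$ be its best gain when the two copies of $y$ are matched with $X_i$ and $X_j$. Let $\mathcal A_{ij}$ be the event that $F_{ij}$ exceeds the value of every other pair by more than $b$. These events are disjoint.

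*One pair usually wins.* If no $\mathcal A_{ij}$ occurs, a best pair and some other pair are within $b$ of each other. Choose $i$ in the first pair and not in the second. In the doubled problem we then have $|G_{i,1}-G_{i,l}|\le b$ for some $l\ge3$. By the slab bound, this has probability at most $2Km^2b/\rho'\le1/4$. With (9),

$$\sum_{i<j}\mathbb P(\mathcal A_{ij}\cap\Omega_u)\ge\tfrac12.\tag{11}$$

*The winning event is a product.* Fix $X_3,\dots,X_m$, and an optimal matching $\sigma_0$ of these points with $y_3,\dots,y_m$, of gain $F_0$. Let $F(x)$ be the best gain of a matching of $(x,X_3,\dots,X_m)$ with $(y,y_3,\dots,y_m)$ that does not pair $x$ with $y$. Set $s(x)=\langle x,y\rangle+F_0-F(x)$, with $s=+\infty$ if $m=2$. We claim that

$$\mathcal A_{12}=\{s(X_1)>b\}\cap\{s(X_2)>b\}.\tag{12}$$

We have $F_{12}=\langle X_1+X_2,y\rangle+F_0$. The best matching that pairs $X_2$, but not $X_1$, with a copy of $y$ has gain $F_{12}-s(X_1)$, and symmetrically.

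Now take a matching that pairs neither of them with a copy of $y$, and superpose it on $\sigma_0$. The result consists of alternating cycles, including doubled edges, and two disjoint alternating paths. The paths join $X_1$ and $X_2$ to the copies of $y$, and each has at least three edges. Switching $\sigma_0$ along a cycle does not increase its gain. Switching along the path from $X_i$ increases it by at most $F(X_i)-F_0$. The matching therefore has gain at most $F_{12}-s(X_1)-s(X_2)$. This proves (12).

*Conclusion.* By (12), the points $X_1$ and $X_2$ are iid conditionally on $X_3,\dots,X_m$ and on $\mathcal A_{12}\cap\Omega_u$. Cut $[-b/2,b/2]$ into $\lceil b/t\rceil$ intervals of length at most $t$. By the Cauchy–Schwarz inequality, $\langle u,X_1\rangle$ and $\langle u,X_2\rangle$ fall in the same interval with conditional probability at least $1/\lceil b/t\rceil\ge\chi/(2L)$.

On $\Omega_u$, the gains of a matching in the true and doubled problems differ by at most $b/2$. On $\mathcal A_{12}\cap\Omega_u$, every true optimal matching therefore pairs $\{y,y_2\}$ with $\{X_1,X_2\}$. Exchanging these two partners shows that $\Gamma\le|\langle u,X_1-X_2\rangle|$. The same holds for every pair, and (11) concludes the proof. ∎

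**Proof of Proposition 2.** Let $y\in S$. The points $Y_2,\dots,Y_m$ are random again, and so are $\rho$, $\rho'$ and $\chi$.

*Step 1: ties outside $N$.* Apply the upper bound in (3) to $v=sP_kg$, with $s=t/(\delta\sqrt{k\theta})$. On $\{\Gamma\le t\}\setminus N$, some $i\ne I$ has $\Gamma_i\le t$ and $s|P_k(X_i-X_I)|\ge t$. The mean of $\Delta_y(v)$ over $g$ is then at least $t\,\mathbb E(Z-1)_+\ge t/13$, where $Z\sim\mathcal N(0,1)$. Since $\frac12\mathbb E|v|^2=t^2/(2\delta^2\theta)$,

$$\mathbb P(\Gamma\le t,\ N^c)\le\frac{7t}{\delta^2\theta}.\tag{13}$$

*Step 2: mass of small balls.* Condition on generated points with $\rho\le r$, and let $y+u$ be the nearest one. The event $\Omega_u\setminus N$ has probability at least $1/2$. On it, exchanging the partners of $y$ and $y+u$ shows that $\Gamma\le Lr$. By (13),

$$\beta\{y':\|y'-y\|_\Sigma\le r\}\le\mathbb P(\rho\le r)\le\Lambda r,\qquad\Lambda=\frac{14L}{\delta^2\theta}.\tag{14}$$

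In particular $\rho>0$ almost surely.

*Step 3: neighbors that are not isolated.* If $\rho\le r$ and $\rho'<M\rho$, two distinct $Y_l$ lie within $r$ and $Mr$ of $y$. By (14) and independence, this has probability at most $m^2\Lambda^2Mr^2$. Hence

$$\mathbb E\big[\rho^{-1};\ \rho'<M\rho\big]\le\int_0^\infty\min(1,m^2\Lambda^2Mr^2)\,\frac{dr}{r^2}=2m\Lambda\sqrt M\le\frac{Cm^3}\theta .$$

*Step 4: absorption.* We use Lemma 3 and Step 3, and then (13) and Lemma 2:

$$\mathbb E\chi\le4L\,\mathbb P(\Gamma\le t)+\frac{Cm^3t}\theta\le4LKm^4p_0\,\mathbb E\chi+\frac{Cm^3t}\theta .$$

Since $4LKm^4p_0\le1/2$, we get $\mathbb E\chi\le Cm^3t/\theta$. Inserting this in Lemma 2 gives

$$\mathbb P(\Gamma\le t,\ N)\le\frac{Ct}{m\theta},\qquad\mathbb P(\Gamma\le t,\ \exists j:X_j\in E)\le\frac{Cm^6t}\theta\,\mathbb P(X_1\in E).\tag{15}$$

The proposition follows from (13) and (15). ∎

### B.2 Dimension collapse

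Under (H1), the main theorem of [Hsu et al., 2012] implies that for every matrix $B$ and every $x>0$,

$$\mathbb P\big(|B\xi|>K(\|B\|_F+\|B\|_{\rm op}\sqrt{2x})\big)\le e^{-x}.\tag{16}$$

**Lemma 4 (Exceptional batches).** *Let $Q$ be a linear map, and let $\omega>0$ satisfy $\omega^2\ge\|Q\Sigma^{1/2}\|_F^2$ and $\omega^2\ge\|Q\Sigma^{1/2}\|_{\rm op}^2\log m$. Set $R=\max_{i,j}|Q(X_i-X_j)|$ and $\mathcal B=N\cup\{R>10K\omega\}$. For all $y\in S$ and $s>0$,*

$$\mathbb E(sR-\Gamma)_+\le\frac{Cs^2\omega^2}\theta,\qquad\mathbb E\big[(sR-\Gamma)_+;\ \mathcal B\big]\le\frac{Cs^2\omega^2}{m\theta}.$$

*Proof.* With $t_\ell=10K\omega s\ell$, we have

$$(sR-\Gamma)_+\le t_1\mathbf 1\{\Gamma\le t_1,\ R\le10K\omega\}+\sum_{\ell\ge1}t_{\ell+1}\mathbf 1\{\Gamma\le t_{\ell+1},\ R>10K\omega\ell\}.$$

If $R>10K\omega\ell$, then $|QX_j|>5K\omega\ell$ for some $j$. By (16) with $x=8\ell^2\log m$, this has probability at most $m^{-8\ell^2}$ for each $j$. By (15), the sum has mean at most

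$$\frac C\theta\sum_{\ell\ge1}t_{\ell+1}^2\,m^{6-8\ell^2}\le\frac{Cs^2\omega^2}{m\theta}.$$

The first term has mean at most $Ct_1^2/\theta$ by Proposition 2. On $\mathcal B$ it vanishes unless $N$ occurs, and (15) then gives the extra factor $1/m$. ∎

**Proof of Theorem 1.** *Part 1.* We apply Lemma 4 with $Q=\mathrm{Id}-P_k$ and $\omega^2=\theta\mathcal D$, which is allowed because $\lambda_i\le\theta$ for $i>k$. Outside $\mathcal B$, for all $i,j$,

$$|Q(X_i-X_j)|\le\gamma\,|P_k(X_i-X_j)|,\qquad\gamma^2=\frac{100K^2\mathcal D}{\delta^2k}.$$

Lemma 1 with $\zeta=0$, the positivity of $\Delta_y$ and (3) give

$$\mathbb E[\Delta_y(sQg);\ \mathcal B^c]\le\mathbb E\Delta_y(s\gamma P_kg)\le\tfrac12s^2\gamma^2k\le Cs^2\mathcal D .$$

On $\mathcal B$ we use $\Delta_y(v)\le\sum_{i\ne I}(\langle v,X_i-X_I\rangle-\Gamma)_+$. Given the batches, $\langle Qg,X_i-X_I\rangle$ is a centered Gaussian with standard deviation at most $R$. Let $Z\sim\mathcal N(0,1)$ be independent of the batches. Lemma 4, applied conditionally on $Z$, gives

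$$\mathbb E[\Delta_y(sQg);\ \mathcal B]\le m\,\mathbb E\big[(s|Z|R-\Gamma)_+;\ \mathcal B\big]\le Cs^2\mathcal D .$$

By the lower bound in (3),

$$\mathbb E\sup_{z\in S-y,\ |z|\le r}\langle Qg,z\rangle\le\inf_{s>0}\Big(\frac{r^2}{2s}+Cs\mathcal D\Big)\le Cr\sqrt{\mathcal D}.$$

The component $P_kg$ adds at most $r\sqrt k\le r\sqrt{\mathcal D}$ to the width. We conclude by (7).

*Part 2.* Apply Lemma 4 with $Q=\langle v,\cdot\rangle$, $\omega^2=2\|v\|_\Sigma^2\log m$ and $s=1$. Since $\Delta_y(v)\le(R-\Gamma)_+$, inequality (3) gives, for $z\in S-y$,

$$\langle v,z\rangle-\tfrac12|z|^2\le b\,\|v\|_\Sigma^2,\qquad b=\frac{C\log m}\theta .$$

Taking $v=\Sigma^{-1}z/(2b)$ yields $\langle\Sigma^{-1}z,z\rangle\le2b|z|^2$, which is (4). Under the stated condition on $\lambda_{j+1}$, it follows that $|z-P_jz|^2\le|z|^2/2$, that is, $|z-P_jz|\le|P_jz|$. So $S$ is the graph of a 1-Lipschitz map on $P_jS$, and this map extends to $V_j$ by Kirszbraun's theorem.

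*Part 3.* This follows from (14) and the mass distribution principle. ∎

The upper bound in Theorem 2 follows, since $\mathcal D\le C_a\log m$.

### B.3 Gaussian case

**Proof of the inclusion in Theorem 3.** We translate so that $\mu=0$. Here $K=1$, so Proposition 2 holds with a universal constant $C_*$. Since $\beta$ has no atoms and $\mathbf X$ has a density, the optimal matching is almost surely unique.

Fix $j$. Write $u_l=\langle Y_l,e_j\rangle$ and $x=\langle X_1,e_j\rangle$. Let $Y_J$ be the partner of $X_1$, and let $\Gamma^{(l)}$ be the margin of $Y_l$. By exchangeability, the matched pair containing $X_1$, together with its margin, has the same law as the pair containing $Y_1$. Propositions 1 and 2, applied conditionally on $Y_1$, thus give

$$\mathbb E[xu_J]=\mathbb Eu_1^2,\qquad\mathbb E\big[u_J^2;\ \Gamma^{(J)}\le t\big]\le\frac{C_*t}\theta\,\mathbb Eu_1^2.\tag{17}$$

Freeze all variables except $x$, which is independent of them and has the density $f$ of $\mathcal N(0,\lambda_j)$. The optimal gain $\max_lG_{1,l}$ is a convex piecewise affine function of $x$, with slope $u_J$. Let $x_n$ be its finitely many breakpoints, and $u_n^-<u_n^+$ the adjacent slopes. Gaussian integration by parts gives

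$$\mathbb E_x[xu_J]=\lambda_j\sum_n(u_n^+-u_n^-)f(x_n).$$

For small $t$ and $|x-x_n|<t/(u_n^+-u_n^-)$, both affine pieces that meet at $x_n$ are within $t$ of the maximum. One of them pairs $X_1$ with a point other than $Y_J$, so $\Gamma^{(J)}\le t$. Therefore

$$\liminf_{t\to0}\frac1t\,\mathbb E_x\big[u_J^2;\ \Gamma^{(J)}\le t\big]\ge\sum_n\frac{(u_n^+)^2+(u_n^-)^2}{u_n^+-u_n^-}f(x_n)\ge\frac{\mathbb E_x[xu_J]}{2\lambda_j}.$$

By Fatou's lemma and (17), $\mathbb Eu_1^2\le(2C_*\lambda_j/\theta)\,\mathbb Eu_1^2$. Hence $u_1=0$ almost surely whenever $\lambda_j<\theta/(2C_*)$. ∎

## C Lower bounds and finite datasets

In this section $\mathbf X\sim\alpha^{\otimes m}$, where $\alpha$ is $(\Sigma,K)$-regular. We translate so that $\mu=0$, and $X$ denotes a sample from $\alpha$.

### C.1 A quantized competitor

For $j\le d$, let $q_j(x)$ be obtained by rounding the first $j$ coordinates of $x$ to the nearest multiple of $\sqrt{\lambda_j}$ and setting the others to zero. Let

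$$H_j=\sum_{i\le j}\log(e\lambda_i/\lambda_j)\ge j .$$

The next lemma uses the standard histogram bound for empirical transport; see for instance [Weed and Bach, 2019].

**Lemma 5 (Competitor).** *There are $c,C>0$ depending only on $K$ with the following properties. The weights $p_z=\mathbb P(q_j(X)=z)$ satisfy*

$$\sum_z(1+|z|^2/\lambda_j)\sqrt{p_z}\le e^{CH_j}.$$

*If $H_j\le c\log m$, then $\inf U<\frac12j\lambda_j+\mathbb E|X-P_jX|^2$.*

*Proof.* For a lattice point $z$, put $n(z)=\sum_{i\le j}|z_i|/\sqrt{\lambda_i}$. Then

$$1+|z|^2/\lambda_j\le e^{H_j+n(z)},\qquad\sum_ze^{-n(z)}\le\prod_{i\le j}\big(1+2\sqrt{\lambda_i/\lambda_j}\big)\le e^{2H_j}.$$

We have $n(q_j(X))\le j/2+\sum_{i\le j}|\xi_i|$. Summing (H1) over the $2^j$ choices of signs gives $\sum_zp_ze^{3n(z)}\le e^{Cj}$. The first claim follows by the Cauchy–Schwarz inequality.

Let $\beta_0$ be the law of $q_j(X)$, and let $\mathbf Y\sim\beta_0^{\otimes m}$. We match the batches $q_j(\mathbf X)$ and $\mathbf Y$ by pairing equal points first, and use $|z-z'|^2\le2|z|^2+2|z'|^2$ for the remaining pairs. The empirical frequencies of $z$ in the two batches differ by at most $\sqrt{2p_z/m}$ in mean. Hence, if $H_j\le c\log m$ with $c$ small enough,

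$$\mathbb E\,h(q_j(\mathbf X),\mathbf Y)\le2\sqrt{2/m}\,\lambda_je^{CH_j}\le\lambda_j/25 .$$

Since $|P_jx-q_j(x)|\le\frac12\sqrt{j\lambda_j}$, the triangle inequality for $W_2$ gives $\mathbb E\,h(P_j\mathbf X,\mathbf Y)\le(\frac12+\frac15)^2j\lambda_j<\frac12j\lambda_j$. The remaining coordinates add $\mathbb E|X-P_jX|^2$ to $U(\beta_0)$. ∎

Every $\beta$ with support $S$ satisfies

$$U(\beta)\ge\mathbb E\operatorname{dist}(X,S)^2.\tag{18}$$

**Proof of the converse in Theorem 3.** Suppose that $S$ lies in an affine subspace of dimension $p\le j/2$. By (18) and the optimality of principal components,

$$U(\beta)\ge\sum_{i>p}\lambda_i\ge\tfrac12j\lambda_j+\sum_{i>j}\lambda_i .$$

This contradicts Lemma 5. ∎

### C.2 Power law spectra

From now on $\lambda_i=i^{-a}$ with $a>1$, and constants depend on $a$ and $K$. We have $H_j\le(1+a)j$ and $\mathbb E|X-q_j(X)|^2\le Cj^{1-a}$. By (H2), for all $x$ and $r>0$,

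$$\mathbb P\big(|P_j(X-x)|\le r\big)\le\big(Cr\,j^{(a-1)/2}\big)^j.\tag{19}$$

**Lemma 6 (Covering bound).** *For each $C_0>0$ there is an integer $n_0=n_0(a,K,C_0)$ with the following property. If $j\le d$ and a closed set $\mathcal M$ satisfies $\mathbb E\operatorname{dist}(X,\mathcal M)\le C_0j^{(1-a)/2}$, then $\operatorname{ddim}\mathcal M\ge\frac14\lfloor j/n_0\rfloor$.*

*Proof.* Constants here may depend on $C_0$, but not on $n_0$. Let $D=\operatorname{ddim}\mathcal M$ and $i=\lfloor j/n_0\rfloor$, and assume $i\ge1$. Set $r=C_1j^{(1-a)/2}$ and $R=C_1i^{(1-a)/2}\ge r$. For $C_1$ large, Markov's inequality shows that

$$\mathcal G=\{\operatorname{dist}(X,\mathcal M)\le r,\ |X-q_i(X)|\le R\}$$

has probability at least $1/2$. By Lemma 5,

$$\tfrac12\le\sum_z\mathbb P(\mathcal G,\ q_i(X)=z)\le e^{Ci}\max_z\mathbb P(\mathcal G,\ q_i(X)=z)^{1/2}.$$

So for some $z$, the event $\mathcal G\cap\{q_i(X)=z\}$ has probability at least $e^{-Ci}$.

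On this event, $X$ is within $r$ of $\mathcal M\cap B(z,2R)$. That set lies in a ball of radius $4R$ centered in $\mathcal M$, so it is covered by at most $(8R/r)^D$ balls of radius $r$. By (19), each ball of radius $2r$ has $\alpha$-measure at most $(Cr/R)^i$. With $\kappa=R/r\ge n_0^{(a-1)/2}$, we obtain

$$1\le(8\kappa)^D(C_2/\kappa)^i .$$

Choose $n_0$ so that $\kappa\ge\max(8,C_2^2)$. Then $1\le\kappa^{2D-i/2}$, which gives $D\ge i/4$. ∎

**Proof of the lower bound in Theorem 2.** Let $j=\lfloor c'\log m\rfloor\le d$, where $c'\le1$ is small enough for Lemma 5 to apply. If $j\ge1$, Lemma 5 and (18) give $\mathbb E\operatorname{dist}(X,S)^2\le Cj^{1-a}$. Lemma 6 then gives $\operatorname{ddim}S\ge\frac14\lfloor j/n_0\rfloor$. In all cases $\operatorname{ddim}S\ge1$ by Theorem 1. Together, these bounds give $\operatorname{ddim}S\ge c\log m$. ∎

### C.3 Finite datasets

**Proof of Corollary 1.** Let $j=\lceil C_3\log(m/\epsilon)\rceil$. If $j\ge d$, apply Theorem 4 with $A=\mathrm{Id}$. Otherwise, (19) and (16) give constants $c,C$ such that

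$$\mathbb P\big(|P_j(X_1-X_2)|^2\le cj^{1-a}\big)\le e^{-j},\qquad\mathbb P\big(|X_1-P_jX_1|^2>Cj^{1-a}\big)\le e^{-j}.$$

Take $A=(1+4C/c)P_j$. A batch drawn without replacement from an iid dataset has unconditional law $\alpha^{\otimes m}$. The maximum in the definition of $\eta$ therefore vanishes outside an event of probability at most $m^2e^{-j}$. It is always bounded by $2\max_i|X_i|$, whose second moment is at most $Cm$.

By the Cauchy–Schwarz inequality, the mean of $\eta$ over the dataset is at most $Cm^2e^{-j/2}$, which is below $\epsilon^2$ for $C_3$ large. By Markov's inequality, $\eta\le\epsilon$ with probability at least $1-\epsilon$. Since $\operatorname{tr}A\le Cj$, the second part of Theorem 4 concludes the proof. ∎
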